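# Approachability and exact regret with linearly delayed information

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker hears about stage $n$ only around stage $(1+\beta)n$, possibly through a noisy signal. We give a necessary and sufficient condition for a closed convex set to be approachable. When signals reveal the states, the set must contain a nonempty subset in which the decision maker can stay for one more step, if that step is given weight $\beta/(1+\beta)$. In general the condition concerns families of convex sets. It yields the exact long-run value of every convex loss, with optimal strategies for both sides. We then compute the least attainable regret. In matching pennies it is $(1+\beta)/(2+\beta)$ for $\beta\ge1$, and $0.9241\ldots\sqrt\beta+O(\beta)$ for small $\beta$. With $N$ actions it tends to an explicit function of $\beta\ln N$.

*Journal of Economic Literature* classification numbers: C61, C72, C73, D81, D83

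Keywords: Approachability, linear delay, imperfect monitoring, regret, invariant sets.

## 1 Introduction

### 1.1 Long delays

A lender finds out whether a loan was sound only after granting many others. If the unsettled loans become a negligible part of his record, the wait does not affect his long-run performance. Lagziel and Lehrer [13] proved this for general sequential decision problems. When stage $n$ is reported after $o(n)$ further stages, the decision maker (DM) still has a regret-free strategy in the sense of Hannan [7], and he can approach every convex set that satisfies Blackwell's condition [4].

They also showed that both conclusions fail when stage $n$ is reported at stage $2n$. For a delay of $\beta n$ they bounded the regret by a multiple of $\sqrt\beta$. Linear delay is thus the scale at which the classical theory stops applying. This paper determines what the DM can achieve at that scale.

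### 1.2 Main results

The first part characterizes the approachable convex sets. Let $x(p,j)$ be the vector payoff of the mixed action $p$ in state $j$. If the reports reveal the states, a closed convex set is approachable with delay $\beta n$ if and only if it contains a nonempty set $D$ of feasible payoffs such that
$$\forall y\in D\quad \exists p\quad \forall j:\qquad \frac{y+\beta\,x(p,j)}{1+\beta}\in D .$$
The condition involves one step and one payoff vector, although the number of unreported stages grows without bound. We prove it, in a set-valued form, for every finite signaling structure. When it fails, we identify the exact distance from the target that the DM can guarantee.

The second part shows that, for reports of the states, the order of arrival does not matter. The DM obtains the same guarantee whenever he knows a share $1/(1+\beta)$ of the past, even if an opponent selects that share as the play unfolds.

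The third part computes the optimal regret. For matching pennies with stage $n$ reported at stage $2n$, the argument in [13] gives a lower bound of $1/4$. The exact value is $2/3$. We obtain a formula for every $\beta$, the sharp constant for small $\beta$, and the limit for many actions.

### 1.3 Approachability, regret and delay

Without delay, approachable sets were characterized by Blackwell [4] in the convex case (see Spinat [20] for general closed sets). Perchet [16] treated convex sets under imperfect monitoring, extending the no-regret theorem of Rustichini [18]. We use his description of signals and the set-valued payoffs of Mannor, Perchet and Stoltz [14].

Regret under general delays has since been bounded in terms of the total delay and refinements of it. See Quanrud and Khashabi [17], Zimmert and Seldin [22], Ryabchenko, Attias and Roy [19], and, for lower bounds, Masoudian, Zimmert and Seldin [15]. Such bounds leave constant factors undetermined. Under linear delay the average regret does not vanish, so these constants decide which targets can be reached. Bistritz et al. [3] handle long delays by passing to a weighted regret. We know of no earlier characterization of approachability under linear delay.

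Several of our tools have precedents. Weinberger and Ordentlich [21] solved the finite-horizon problem with a constant delay by interleaving copies of an undelayed strategy and letting nature play in blocks. Our lower bound uses geometrically growing blocks. The bookkeeping in Section 4.1 is related to the pool of learners of Joulani, György and Szepesvári [11] and to the saving and borrowing scheme of Huang, Dai and Huang [10].

The sets $D$ above are controlled invariant sets in the sense of Bertsekas [2]. They resemble the self-generating sets of Abreu, Pearce and Stacchetti [1], with the past discounted in place of the future. Regret with a discounted past is discussed in [5].

### 1.4 Structure of the paper

Section 2 contains the model, the main results and an example. Section 3 studies an auxiliary problem without delay. Section 4 constructs optimal strategies for the DM and for nature. Section 5 applies the results to regret. Two technical proofs appear in the Appendix.

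## 2 Approachability with linear delay

### 2.1 The model

Let $I$ be a finite set of actions, $J$ a finite set of states, and $x:I\times J\to\mathbb R^d$ a payoff function, extended bilinearly to $\Delta(I)\times\Delta(J)$. Let $Q$ be the convex hull of the payoffs and $M$ its diameter. At stage $t$ the DM and nature simultaneously choose $i_t$ and $j_t$. Write $\bar x_n=\frac1n\sum_{t\le n}x(i_t,j_t)$.

Stage $t$ produces a signal $s_t$ in a finite set $S$, drawn according to $\psi(\cdot\,|\,i_t,j_t)$. The DM receives it, together with its date, at the end of stage $\phi(t)\ge t$. He may condition on his own past actions and on the signals received so far. Nature may condition on all past actions, states and signals. Monitoring is *perfect* if $s_t=j_t$.

Performance is measured by a convex, 1-Lipschitz *loss* $f:\mathbb R^d\to\mathbb R$. Two cases are of particular interest.

- If $C$ is a nonempty closed convex set, take $f=\operatorname{dist}(\cdot,C)$. The set $C$ is *approachable* if some strategy of the DM ensures $f(\bar x_n)\to0$ almost surely against every strategy of nature.
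- If $U$ is a real payoff function, take $x(i,j)=(U(i',j)-U(i,j))_{i'\in I}$ and let $f$ be the largest coordinate. Then $f(\bar x_n)$ is the average external regret. Internal regret is obtained similarly.

Throughout, $\beta>0$ and
$$\delta=\frac1{1+\beta},\qquad \lambda=\frac{\beta}{1+\beta}.$$
If $\phi(n)/n\to1+\beta$, then $\delta$ is the reported share of the past and $\lambda$ is the unreported share.

### 2.2 Sustainable sets

**Definition 1.** A nonempty set $D\subseteq Q$ is *sustainable* if for every $y\in D$ there is $p\in\Delta(I)$ such that $\delta y+\lambda x(p,j)\in D$ for all $j\in J$.

With imperfect monitoring the DM does not learn his payoff even after the delay, so points must be replaced by sets. The *flag* of $q\in\Delta(J)$ lists the distribution of signals under each action:
$$\Psi(q)=\Big(\sum_j q_j\,\psi(\cdot\,|\,i,j)\Big)_{i\in I}.$$
Let $F=\Psi(\Delta(J))$. For $z\in F$ put
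$$X(p,z)=\{x(p,q):q\in\Delta(J),\ \Psi(q)=z\}.$$
This is a nonempty compact convex set. Sums of sets are Minkowski sums. For every convex combination,
$$X\Big(\sum_a\alpha_ap_a,z\Big)\subseteq\sum_a\alpha_aX(p_a,z).\tag{1}$$

By Hoffman's bound [9], there is a constant $c$ such that for all $q\in\Delta(J)$ and $z\in F$, some $q'\in\Delta(J)$ with flag $z$ satisfies $\|q-q'\|\le c\|\Psi(q)-z\|$. Hence $X$ is Lipschitz on $\Delta(I)\times F$ in the Hausdorff metric.

**Definition 2.** A nonempty family $\mathcal D$ of nonempty compact convex subsets of $Q$ is *sustainable* if for every $K\in\mathcal D$ there is $p\in\Delta(I)$ such that, for every $z\in F$, the set $\delta K+\lambda X(p,z)$ is contained in a member of $\mathcal D$. We say that $p$ *sustains* $K$. The *level* of $\mathcal D$ is $\sup_{K\in\mathcal D}\max_Kf$, and $\rho(\beta)$ is the infimum of the levels of sustainable families.

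The family $\{Q\}$ is sustainable, so $\rho(\beta)$ is finite. The next lemma is proved in the Appendix.

**Lemma 1.** *Some sustainable family has level $\rho(\beta)$ and is closed under convex combinations of its members. Under perfect monitoring, $\rho(\beta)$ is also the minimum of $\sup_Df$ over sustainable sets $D$.*

### 2.3 The main result

**Theorem 1. (Main Theorem)**

(i) *If $\limsup_n\phi(n)/n\le1+\beta$, the DM has a strategy such that, against every strategy of nature,*
$$\limsup_n f(\bar x_n)\le\rho(\beta)\quad\text{almost surely.}$$

(ii) *If $\liminf_n\phi(n)/n\ge1+\beta$, nature has a strategy that ignores the DM's actions and such that, against every strategy of the DM,*
$$\limsup_n f(\bar x_n)\ge\rho(\beta)\quad\text{almost surely.}$$

*In particular, suppose that $\phi(n)/n\to1+\beta$. A closed convex set $C$ is approachable if and only if there is a sustainable family of subsets of $C$. Under perfect monitoring, this holds if and only if $C$ contains a sustainable set.*

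The last two assertions follow from (i), (ii) and Lemma 1, with $f=\operatorname{dist}(\cdot,C)$.

For the second result we drop $\psi$ and $\phi$. Instead, for some of the past stages $t$, the DM receives one dated report $\hat\jmath_t\in J$. Whether and when it arrives may depend on the play in any way. Let $R_n$ be the number of reports received by the end of stage $n$.

**Theorem 2.** *Let $\rho(\beta)$ be the value for perfect monitoring. The DM has a strategy under which $\limsup_nf(\bar x_n)\le\rho(\beta)$ almost surely on the event that $\liminf_nR_n/n\ge\delta$ and the wrongly reported stages have density zero.*

By Theorem 1(ii), this bound cannot be improved. Theorem 2 applies, for instance, if by stage $(1+\beta)n+o(n)$ the DM can name $n$ past states with error probability at most $n^{-\alpha}$, where $\alpha>1$. He treats his first guess about each stage as a report, and by the Borel–Cantelli Lemma only finitely many reports are wrong. The hypothesis of the main theorem of [13] corresponds to $\beta=0$.

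**Remark 1.** Sustainability connects the two orders of quantifiers in Blackwell's theory.

Suppose that monitoring is perfect and that for every $q$ there is $p$ with $x(p,q)\in C$. Let $y\in Q$ and let $c$ be its projection on $C\cap Q$. The minmax theorem gives $p$ with $\langle y-c,x(p,j)-c\rangle\le0$ for all $j$. Hence
$$\|\delta y+\lambda x(p,j)-c\|^2\le\delta^2\|y-c\|^2+\lambda^2M^2 .$$
So the points of $Q$ within $M\sqrt{\beta/(2+\beta)}$ of $C\cap Q$ form a sustainable set. This recovers the $O(\sqrt\beta)$ bound of [13].

At the other end, let $v=\min_p\max_qf(x(p,q))$. Each one-member family $\{x(p,\Delta(J))\}$ is sustainable, and $\delta y+\lambda x(p,q)$ is within $\delta M$ of $x(p,q)$. Therefore $v-\delta M\le\rho(\beta)\le v$. If $\phi(n)/n\to\infty$, it follows that $C$ is approachable exactly when there is $p$ with $x(p,q)\in C$ for every $q$.

### 2.4 Delay and noise together

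**Example 1.** Fix $0\le a<1$ and consider the following payoffs, with $f(y)=|y|$.

| | $j=0$ | $j=a$ | $j=1$ |
|---|---|---|---|
| $i=0$ | $0$ | $a$ | $1$ |
| $i=1$ | $-1$ | $a-1$ | $0$ |

The signal tells the DM only whether $j=1$. For $a=0$ this is the one-dimensional form of Example 2 in [13]. We claim that
$$\rho(\beta)=\frac{\lambda+\delta a}{2}=\frac{\beta+a}{2(1+\beta)} .$$

Identify $p$ and $z$ with the probabilities of $i=1$ and $j=1$. Then $X(p,z)=[z,z+a(1-z)]-p$. Repeating the flag $z=0$ shows that every sustainable family contains intervals $K$ of length at least $a-\eta$, for any $\eta>0$. If $p$ sustains $K$, both $\delta\min K-\lambda p$ and $\delta\max K+\lambda(1-p)$ lie in members of the family. This gives the lower bound.

For the upper bound, take the intervals of length at most $a$ that have center $c\in[-\lambda/2,\lambda/2]$ and on which $|y|\le(\lambda+\delta a)/2$. Each is sustained by $p=\frac12+\delta c/\lambda$.

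With $a=0$ the example shows that two classical principles fail under linear delay. Every half-line containing $0$ is approachable, by a constant action, but $\{0\}$ is not. Nor can nature keep the average away from $0$: by alternating his actions over rapidly growing periods, the DM ensures $\liminf_n|\bar x_n|=0$. Theorem 1(ii) is what replaces excludability.

## 3 An auxiliary problem without delay

Consider the recursion
$$y_m=\delta y_{m-1}+\lambda x(p_m,q_m),\qquad y_0\in Q.\tag{2}$$
A *policy* chooses $p_m$ as a function of the flags of $q_1,\dots,q_{m-1}$. For $k\ge1$ define
$$\rho_k=\inf_{y_0,\ \text{policy}}\ \ \sup_{q_1,\dots,q_k}\ \ \max_{1\le m\le k}f(y_m).$$

**Proposition 1.** $\displaystyle\rho_k\le\rho(\beta)\le\rho_k+\frac{M}{\beta k}$.

**Proof.** Let $\mathcal D$ be sustainable and take $y_0\in K_0\in\mathcal D$. At step $m$ play an action $p_m$ that sustains $K_{m-1}$. After seeing the flag $z_m$, choose $K_m\in\mathcal D$ containing $\delta K_{m-1}+\lambda X(p_m,z_m)$. Then $y_m\in K_m$ for all $m$, which proves the first inequality.

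For the second, take $y_0$ and a policy that guarantee $\rho_k+\eta$. For $1\le m\le k$ let $\mathcal D_m$ consist of the sets
$$\delta^mQ+\sum_{l=1}^m\lambda\delta^{m-l}X(p_l,z_l),$$
where $z_1,\dots,z_m$ range over $F$ and the $p_l$ follow the policy. Such a set lies in $Q$, and each of its points is within $\delta^mM$ of a possible value of $y_m$. So $f\le\rho_k+\eta+\delta^mM$ on it.

If $K\in\mathcal D_m$ with $m<k$, the policy's next action $p$ gives $\delta K+\lambda X(p,z)\in\mathcal D_{m+1}$ for all $z$. If $K\in\mathcal D_k$, then $\delta K+\lambda X(p_1,z)$ is contained in a member of $\mathcal D_1$.

Now form the family of all averages $\frac1k(K_1+\dots+K_k)$ with $K_m\in\mathcal D_m$. By (1), the average of the $k$ actions just described sustains such a set, because the indices merely shift cyclically. By convexity of $f$, the level of this family is at most
$$\rho_k+\eta+\frac Mk\sum_{m\ge1}\delta^m=\rho_k+\eta+\frac M{\beta k}.$$
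Let $\eta\to0$. ■

**Remark 2.** Under perfect monitoring it suffices to define a policy on sequences of pure states. Indeed, under its multilinear extension, $y_m$ is an average of its values at pure sequences. Thus $\rho_k$ is the value of a finite convex program, which is linear in the case of regret. Proposition 1 therefore computes $\rho(\beta)$ to any prescribed accuracy.

## 4 Optimal strategies with linear delay

### 4.1 Using the known past as collateral

The DM backs each new decision with a portion of his known past. The portion is just large enough that its average with the new payoff is acceptable, whatever that payoff is. It is released when the report arrives.

Formally, tasks $l=1,2,\dots$ with weights $w_l>0$ are started in order. The DM chooses $p_l$ when task $l$ starts. Each task has a flag $z_l\in F$, disclosed at an arbitrary later time or never. Let $A_l=\sum_{h\le l}w_h$. Let $P_l$ be the total weight of the tasks $h\le l$ that are undisclosed when task $l$ starts. Set $E_0=0$ and
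$$E_l=\max_{1\le h\le l}\,(P_h/\lambda-A_h).$$
Note that $E_1=w_1/\beta>0$.

**Lemma 2.** *The DM can choose the actions $p_l$ so that, for every $l$ and all $v_h\in X(p_h,z_h)$,*
$$f\Big(\frac1{A_l}\sum_{h\le l}w_hv_h\Big)\le\rho(\beta)+M\frac{E_l}{A_l}.$$
*If $A_l\to\infty$ and $\limsup_lP_l/A_l\le\lambda$, then $E_l/A_l\to0$.*

**Proof.** Take the family $\mathcal D$ of Lemma 1 and fix $y_0\in K_0\in\mathcal D$. An *account* is a pair $(m,K)$ with mass $m\ge0$ and $K\in\mathcal D$. It represents the set $mK$. Two accounts can be merged into
$$\Big(m+m',\ \frac{mK+m'K'}{m+m'}\Big).$$
An account can also be split into two accounts with the same $K$. Since the members of $\mathcal D$ are convex, both operations preserve the sum of the represented sets.

The DM keeps one *free* account, initially of mass zero. When task $l$ starts, he does the following.

1. He merges the fictitious account $(E_l-E_{l-1},K_0)$ into the free account.
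2. He splits an account $(w_l/\beta,K_l)$ off the free account.
3. He plays an action $p_l$ that sustains $K_l$.

Let $K_l'\in\mathcal D$ be a set containing $\delta K_l+\lambda X(p_l,z_l)$, selected by a fixed rule. Replace the account split off in step 2 by $(w_l/\lambda,K'_l)$. The DM learns this account when $z_l$ is disclosed, and then merges it into the free account.

Since $1/\lambda-1/\beta=1$, each disclosed task has added its weight to the free mass. After step 2 the free mass is therefore
$$E_l+(A_l-P_l)-P_l/\beta=E_l+A_l-P_l/\lambda\ge0 .$$
So the procedure is feasible, and it uses only disclosed flags.

Because $\delta/\lambda=1/\beta$,
$$(w_l/\lambda)K_l'\supseteq(w_l/\beta)K_l+w_lX(p_l,z_l).$$
By induction, the free account and the accounts of the undisclosed tasks have total mass $E_l+A_l$, and their sets add up to a superset of $E_lK_0+\sum_{h\le l}w_hX(p_h,z_h)$. Hence
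$$\frac{E_ly_0+\sum_{h\le l}w_hv_h}{E_l+A_l}$$
lies in a member of $\mathcal D$. This point is within $ME_l/A_l$ of the average in the statement, which proves the inequality. The last assertion follows from the definition of $E_l$. ■

### 4.2 The strategy of the decision maker

**Proof of Theorem 2.** Treat each stage as a task of weight 1, and draw $i_t$ according to the action $p_t$ of Lemma 2. The flag of stage $t$ is $\hat\jmath_t$ if the stage is ever reported, and $j_t$ otherwise.

On the event in the theorem, $P_n=n-R_{n-1}\le(\lambda+o(1))n$, and the flag differs from $j_t$ only on a set of density zero. Lemma 2 holds along every play, so
$$\limsup_nf\Big(\frac1n\sum_{t\le n}x(p_t,j_t)\Big)\le\rho(\beta).$$
The vectors $x(i_t,j_t)-x(p_t,j_t)$ are bounded martingale differences, so their averages tend to zero almost surely. ■

**Proof of Theorem 1(i).** Divide the stages into consecutive groups, the $l$-th of length $l$. Treat group $l$ as a task of weight $l$. Given the action $p_l$ of Lemma 2, the DM draws his actions in this group independently from
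$$\tilde p_l=(1-l^{-1/4})\,p_l+l^{-1/4}\cdot(\text{uniform distribution on }I).$$

For a stage $t$ of the group, let $e_t$ be the vector with coordinates
$$e_t(i,s)=\mathbf 1\{i_t=i,\ s_t=s\}/\tilde p_l(i).$$
Define $z_l$ as the projection on $F$ of the average of the $e_t$ over the group. It is disclosed once all signals of the group have arrived.

Given the entire past and $j_t$, the means of $e_t$ and $x(i_t,j_t)$ are $\Psi(j_t)$ and $x(\tilde p_l,j_t)$. The coordinates of $e_t$ are at most $|I|l^{1/4}$. Let $\bar q_l$ be the empirical distribution of states in the group. By Azuma's inequality, for each $\eta>0$ the two group averages are within $\eta$ of $\Psi(\bar q_l)$ and $x(\tilde p_l,\bar q_l)$, except with probability $O(e^{-c\sqrt l})$ for some $c=c(\eta)>0$.

These probabilities are summable. So, almost surely, $z_l-\Psi(\bar q_l)\to0$ and the average payoff of group $l$ is $x(p_l,\bar q_l)+o(1)$. Since $X$ is Lipschitz, this average payoff is within $o(1)$ of some $v_l\in X(p_l,z_l)$.

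When group $l$ starts, the hypothesis on $\phi$ ensures that the signals of the first $(\delta-o(1))A_l$ stages have arrived. Each of the first $l$ groups has length $o(A_l)$, so $P_l\le(\lambda+o(1))A_l$. Lemma 2 gives $\limsup_lf(\bar x_{A_l})\le\rho(\beta)$. An incomplete group changes the average by $o(1)$, so the bound holds along all stages. ■

This strategy changes its mixed action only $O(\sqrt n)$ times in $n$ stages. Transaction costs of the kind considered in [13] therefore vanish on average.

### 4.3 The strategy of nature

**Proof of Theorem 1(ii).** Put $n_0=1$ and
$$n_{l+1}=\min\Big\{\lceil(1+\beta)n_l\rceil,\ \min_{t>n_l}\phi(t)\Big\}.$$
Then $n_{l+1}>n_l$ and $n_l/n_{l+1}\to\delta$. Call $(n_l,n_{l+1}]$ a *block*. No action in a block can depend on a signal produced in that block.

For $z\in F$ let $V(z)$ be the finite set of vertices of the polytope $\{q\in\Delta(J):\Psi(q)=z\}$. Take a countable dense set $F_0\subseteq F$, and a distribution $\nu$ that gives positive probability to every point of $\bigcup_{z\in F_0}V(z)$. For each block, nature draws $q$ from $\nu$ independently. She then draws the states of that block independently from $q$. The first state is arbitrary.

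Fix a strategy of the DM, an integer $k$, and $\eta>0$. Choose a finite set $F_1\subseteq F_0$ and a rounding map $r:F\to F_1$, equal to the identity on $F_1$, such that $X(p,z)$ and $X(p,r(z))$ are always within Hausdorff distance $\eta$. Let $V_1=\bigcup_{z\in F_1}V(z)$ and $\theta=\min_{q\in V_1}\nu(q)>0$.

*The DM's strategy induces a policy.* Condition on the complete history up to stage $n_l$, including signals not yet delivered. Suppose that nature's draws for the next $k$ blocks are $q_1,\dots,q_k\in V_1$. Let $p_m$ be the conditional expectation of the empirical distribution of the DM's actions in the $m$-th of these blocks.

Each state in that block has law $q_m$, independently of the past and of the current action. The law of the actions and signals therefore depends on the draws only through their flags. Moreover, actions in the $m$-th block use only signals from earlier blocks. So $p_m$ is a function of $\Psi(q_1),\dots,\Psi(q_{m-1})$. Composing with $r$ gives a policy for (2).

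*The policy has a bad path.* Start this policy at $y_0=\bar x_{n_l}$. By the definition of $\rho_k$, there are $m\le k$ and $q_1,\dots,q_m\in\Delta(J)$ with $f(y_m)\ge\rho_k-\eta$.

Replace each $q_h$ by a distribution with flag $r(\Psi(q_h))$ whose payoff against $p_h$ differs by at most $\eta$. The actions do not change, and $y_m$ moves by at most $\eta$. With the flags fixed, $y_m$ is affine in $(q_1,\dots,q_m)$. Since $f$ is convex, we may pass to vertices. We obtain $q_1,\dots,q_m\in V_1$ with $f(y_m)\ge\rho_k-2\eta$.

*Bad paths occur infinitely often.* Nature makes exactly these draws with probability at least $\theta^k$. Given that she does, the expected average payoff in the $h$-th block is $x(p_h,q_h)$. Since $n_l/n_{l+1}\to\delta$, the conditional expectation of $\bar x_{n_{l+m}}$ is within $\eta$ of $y_m$ for all large $l$, uniformly in the history.

By Jensen's inequality, the conditional expectation of $f(\bar x_{n_{l+m}})$ is at least $\rho_k-3\eta$. Also $f\le\rho_k+M$ on $Q$. Hence, for large $l$ and after every history up to $n_l$,
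$$\Pr\Big(\max_{1\le m\le k}f(\bar x_{n_{l+m}})\ge\rho_k-4\eta\Big)\ge\frac{\theta^k\eta}{M+4\eta}.\tag{3}$$

Apply (3) when $l$ is a multiple of $k$. The conditional Borel–Cantelli Lemma gives $\limsup_nf(\bar x_n)\ge\rho_k-4\eta$ almost surely. Nature's strategy depends on neither $k$ nor $\eta$, so Proposition 1 completes the proof. ■

Inequality (3) also shows that requiring only convergence in probability would not enlarge the class of approachable convex sets.

## 5 Application: The exact regret with linear delay

In this section monitoring is perfect, $\phi(n)/n\to1+\beta$, and the loss is the external regret. By Theorem 1, the DM has an $\varepsilon$-regret-free strategy in the sense of [13] if and only if $\varepsilon\ge\rho(\beta)$.

### 5.1 Two actions

In matching pennies, $I=J=\{-1,1\}$ and $U(i,j)=ij$. Let $\xi$ be a fair random sign. For real random variables $Z,Z'$, let $\mathcal W(Z,Z')$ be the Wasserstein distance between their laws. It is the least value of $\mathbf E|Z-Z'|$ over couplings, and it equals the $L^1$ distance between the distribution functions.

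**Theorem 3.** *In matching pennies,*
$$\rho(\beta)=\min_W\ \mathcal W\big(W,\ (1+\beta)W+\xi\big),\tag{4}$$
*where $W$ ranges over bounded symmetric random variables independent of $\xi$. Moreover:*

(i) *$\rho(\beta)=\dfrac{1+\beta}{2+\beta}$ for every $\beta\ge1$.*

(ii) *$\rho(\beta)=\gamma\sqrt\beta+O(\beta)$ as $\beta\to0$, where $\gamma=0.9241\ldots$ is the point at which Dawson's integral $G(t)=e^{-t^2}\int_0^te^{u^2}du$ is maximal.*

Formula (4) says that the optimal regret is the least average correction needed to hold the unstable walk $w\mapsto(1+\beta)w\pm1$ in a symmetric steady state. The proof uses a discrete form of the link between optimal stopping and singular control [12]. The number $\sqrt2\gamma=1.3069\ldots$ is the constant found by Harvey, Liaw, Perkins and Randhawa [8] for two experts with no delay and an unknown horizon.

**Proof.** Use the coordinates $(y,w)=(j,ij)$. Then $Q=[-1,1]^2$ and the regret is $|y|-w$. A mixed action is identified with its mean $\alpha\in[-1,1]$. For $g:\mathbb R\to\mathbb R$ put
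$$Tg(y)=\delta^{-1}\,\mathbf E\,g(\delta y+\lambda\xi).$$
If $Z$ is independent of $\xi$ and $Z'=(1+\beta)Z+\beta\xi$, then
$$g(y)=\mathbf E|y-Z|-c\quad\text{implies}\quad Tg(y)=\mathbf E|y-Z'|-(1+\beta)c.\tag{5}$$

*Upper bound in (4).* Given $W$, let $\varepsilon$ be the distance in (4). Put $Z=\beta W$ and $g(y)=\mathbf E|y-Z|-\varepsilon$. Then $g$ is 1-Lipschitz and $g(y)\ge|y|-\varepsilon$. Since $\mathcal W(Z,Z')=\beta\varepsilon$, (5) gives $Tg\le g$.

Let $D=\{(y,w)\in Q:w\ge g(y)\}$. The minimum $m$ of $g$ on $[-1,1]$ satisfies $m\ge m/\delta$, so $m\le0$ and $D$ is nonempty. At $(y,w)\in D$ play
$$\alpha=\frac{g(\delta y+\lambda)-g(\delta y-\lambda)}{2\lambda}\in[-1,1].$$
For $j=\pm1$ we have $\delta w+\lambda\alpha j\ge\delta\,Tg(y)+\lambda\alpha j=g(\delta y+\lambda j)$. So $D$ is sustainable and $\rho(\beta)\le\varepsilon$.

*Lower bound in (4).* Let $\varepsilon=\rho(\beta)$, and let $D$ be a sustainable set on which $|y|-w\le\varepsilon$. Define
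$$g_0(y)=|y|-\varepsilon,\qquad g_{k+1}=\max\{g_0,Tg_k\}.$$
These functions are even, convex, 1-Lipschitz and nondecreasing in $k$. Averaging over the two successors of a point of $D$ shows, by induction, that $w\ge g_k(y)$ on $D$. Thus the $g_k$ converge to a finite function $g$, which satisfies $g=\max\{g_0,Tg\}$.

On $[0,\infty)$ the function $g(y)-y$ is nonincreasing, with a limit $-c\ge-\varepsilon$. Hence $g(y)=\mathbf E|y-Z|-c$, where $Z$ is a symmetric integrable variable with law $g''/2$. From $g(0)\ge Tg(0)$ and (5),
$$\beta c\ge\mathbf E|Z'|-\mathbf E|Z|.\tag{6}$$
By Jensen's inequality $\mathbf E|Z'|\ge\max\{(1+\beta)\mathbf E|Z|,\beta\}$, so $c>0$.

Letting $y\to\infty$ in $g=\max\{g_0,Tg\}$ gives $c=\min\{\varepsilon,(1+\beta)c\}$. So $c=\varepsilon$, and $Tg<g_0$ for large $|y|$. As $g-g_0$ is nonincreasing in $|y|$, there is $b\ge0$ such that $g=g_0$ outside $(-b,b)$ and $g=Tg$ inside.

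It follows that $Z$ is supported on $[-b,b]$ and that the laws of $Z$ and $Z'$ agree on $(-b,b)$. By symmetry, $Z$ has the law of the projection of $Z'$ on $[-b,b]$. Using (6),
$$\mathcal W(Z,Z')\le\mathbf E(|Z'|-b)_+=\mathbf E|Z'|-\mathbf E|Z|\le\beta\varepsilon .$$
So $W=Z/\beta$ attains the value $\rho(\beta)$ in (4).

*Part (i).* Let $b=1/(2+\beta)$ and let $W$ be uniform on $\{-b,b\}$. Then $(1+\beta)W+\xi$ is uniform on $\{\pm b,\pm(3+2\beta)b\}$. Hence $\rho(\beta)\le(1+\beta)b$.

Conversely, let $g$ and $\varepsilon$ be as in the lower bound, and put $y=\lambda/(1+\delta)$, so that $\delta y-\lambda=-y$. If $\beta\ge1$, then $1-2\delta\ge0$. The inequalities $g\ge Tg$ and $g\ge g_0$ yield
$$0\ge(1-2\delta)g(y)+g(\delta y+\lambda)\ge\lambda(1+y-2\varepsilon).$$
Therefore $\varepsilon\ge(1+y)/2=(1+\beta)/(2+\beta)$.

Part (ii) is proved in the Appendix. ■

### 5.2 Many actions

Let $\rho^N(\beta)$ be the optimal regret when $I=\{1,\dots,N\}$, $J=\{0,1\}^N$ and $U(i,j)=j_i$. For $u>0$ define
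$$\Lambda(u)=\max_{0\le m\le1}\big[\ln(1-m+me^u)-um\big]=\ln\frac{e^u-1}{u}+\frac u{e^u-1}-1,$$
and put
$$B(t)=\int_0^t\frac{\Lambda(u)}u\,du,\qquad c(t)=\Lambda(t)-B(t)=\int_0^t\Big(\frac{\Lambda(t)}t-\frac{\Lambda(u)}u\Big)du .$$
The function $\Lambda$ is strictly convex, $\Lambda(0+)=0$, and $\Lambda(u)=u-\ln u-1+o(1)$ as $u\to\infty$. So $c(t)$ increases continuously from $0$ to $\infty$, while $\Lambda(t)/t$ increases from $0$ to $1$.

**Theorem 4.** *Let $t>0$. If $N\to\infty$ and $\beta\ln N\to c(t)$, then $\rho^N(\beta)\to\Lambda(t)/t$.*

**Proof.** We work in the auxiliary problem (2). Write $u_l\in[0,1]^N$ for the payoffs of the $N$ actions at step $l$. Let $L=\lceil\beta^{-2}\rceil$, so that $\delta^L\to0$ and $\lambda\ln L\to0$. For each $s>0$, Riemann sums give
$$\lambda\sum_{h=0}^{L-1}\Lambda(s\delta^h)\to B(s),\qquad \lambda\sum_{h=0}^{L-1}\delta^h\Lambda'(s\delta^h)\to\frac{\Lambda(s)}s.\tag{7}$$
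For a probability vector $p$, a vector $u$ with entries in $[0,1]$, and $a>0$, convexity of the exponential and Hoeffding's Lemma give
$$\ln\sum_ip(i)\,e^{a(u(i)-\langle p,u\rangle)}\le\Lambda(a)\le a^2/8.\tag{8}$$

*Upper bound.* We combine exponential-weights rules [5] tuned to different horizons, a device familiar from adaptive regret [6]. There are $L$ advisers, one for each residue modulo $L$. Each divides the steps into cycles of length $L$ that end at his residue. Set $u_l=0$ for $l\le0$.

At step $l$ of a cycle that ends at $m$, the adviser recommends probabilities proportional to
$$\exp\Big(t\sum_{m-L<h<l}\delta^{m-h}u_h(i)\Big).$$
Sum (8) over the cycle, with $a=t\delta^{m-l}$ at step $l$. The sum telescopes. It shows that at step $m$ the adviser's regret, with the weights $\lambda\delta^{m-l}$ of (2), is at most
$$\frac\lambda t\Big(\ln N+\sum_{h=0}^{L-1}\Lambda(t\delta^h)\Big)+\delta^L .$$
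The term $\delta^L$ accounts for the earlier cycles. By (7), this bound tends to $(c(t)+B(t))/t=\Lambda(t)/t$.

Let $b\in\mathbb R^L$ be the vector of the advisers' weighted advantages over the DM, initially $0$. The DM averages their recommendations with weights proportional to $e^{\kappa\delta b(h)}$, where $\kappa>0$. The function $H(b)=\ln\big(\frac1L\sum_he^{\kappa b(h)}\big)$ is convex and $H(0)=0$. By (8), the next vector $b'$ satisfies
$$H(b')\le H(\delta b)+\kappa^2\lambda^2/8\le\delta H(b)+\kappa^2\lambda^2/8 .$$
So $H(b)\le\kappa^2\lambda/8$ at all steps. With $\kappa=\sqrt{8\ln L/\lambda}$, every advantage is at most $\sqrt{\lambda\ln L/2}$, which tends to $0$.

At each step some adviser completes a cycle. Starting from $y_0=0\in Q$, the policy therefore keeps $f(y_m)\le\Lambda(t)/t+o(1)$, uniformly in $m$. Proposition 1 gives the upper bound.

*Lower bound.* Fix $s\in(0,t)$, and let $m_h$ be the maximizer in the definition of $\Lambda(s\delta^h)$. At step $L-h$, for $0\le h<L$, let the payoffs of the actions be Bernoulli variables with mean $m_h$, independent across actions and steps. Every policy earns $m_h$ in expectation at that step. Hence
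$$\rho^N(\beta)\ge\rho_L\ge\mathbf E\max_iY_i-\delta^L,\qquad Y_i=\lambda\sum_{h=0}^{L-1}\delta^h\big(u_{L-h}(i)-m_h\big).$$
The $Y_i$ are independent, identically distributed and at least $-1$.

Tilt the law of $Y_1$ by $e^{sY_1/\lambda}$. The logarithm of the normalizing constant is $\sum_h\Lambda(s\delta^h)$. By the envelope theorem, the tilted mean $\mu$ is the second sum in (7). The tilted variance is at most $\lambda$. By Chebyshev's inequality, for each $\eta>0$ and all large $N$,
$$\Pr(Y_1\ge\mu-\eta)\ge\frac12\exp\Big(\sum_h\Lambda(s\delta^h)-\frac{s(\mu+\eta)}\lambda\Big)=\exp\Big(-\frac{c(s)+s\eta+o(1)}\lambda\Big).$$
Since $\lambda\ln N\to c(t)>c(s)$, the product of $N$ and this probability tends to infinity when $\eta$ is small. So $\liminf\rho^N(\beta)\ge\Lambda(s)/s-\eta$. Let $\eta\to0$ and $s\to t$. ■

**Remark 3.** Two questions remain open. When $\phi(n)/n$ has no limit, Theorem 1 only bounds the optimal loss by the values at its lower and upper limits. Also, both optimal strategies rely on convexity, so we have no counterpart of Spinat's characterization [20] for non-convex targets.

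## References

[1] Abreu, D., D. Pearce and E. Stacchetti (1990), *Toward a Theory of Discounted Repeated Games with Imperfect Monitoring*, Econometrica, 58, 1041–1063.

[2] Bertsekas, D.P. (1972), *Infinite-Time Reachability of State-Space Regions by Using Feedback Control*, IEEE Transactions on Automatic Control, 17, 604–613.

[3] Bistritz, I., Z. Zhou, X. Chen, N. Bambos and J. Blanchet (2021), *No Weighted-Regret Learning in Adversarial Bandits with Delays*, arXiv:2103.04550.

[4] Blackwell, D. (1956), *An Analog of the Minimax Theorem for Vector Payoffs*, Pacific Journal of Mathematics, 6, 1–8.

[5] Cesa-Bianchi, N. and G. Lugosi (2006), *Prediction, Learning, and Games*, Cambridge University Press.

[6] Daniely, A., A. Gonen and S. Shalev-Shwartz (2015), *Strongly Adaptive Online Learning*, Proceedings of the 32nd International Conference on Machine Learning.

[7] Hannan, J. (1957), *Approximation to Bayes Risk in Repeated Play*, Contributions to the Theory of Games, 3, 97–139.

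[8] Harvey, N.J.A., C. Liaw, E. Perkins and S. Randhawa (2020), *Optimal Anytime Regret for Two Experts*, Proceedings of the 61st IEEE Symposium on Foundations of Computer Science.

[9] Hoffman, A.J. (1952), *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, 49, 263–265.

[10] Huang, J., Y. Dai and L. Huang (2023), *Banker Online Mirror Descent: A Universal Approach for Delayed Online Bandit Learning*, Proceedings of the 40th International Conference on Machine Learning.

[11] Joulani, P., A. György and C. Szepesvári (2013), *Online Learning under Delayed Feedback*, arXiv:1306.0686.

[12] Karatzas, I. and S.E. Shreve (1984), *Connections between Optimal Stopping and Singular Stochastic Control I*, SIAM Journal on Control and Optimization, 22, 856–877.

[13] Lagziel, D. and E. Lehrer (2012), *No Regret with Delayed Information*, manuscript. See also their *Approachability with Delayed Information*, Journal of Economic Theory, 157 (2015).

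[14] Mannor, S., V. Perchet and G. Stoltz (2014), *Set-Valued Approachability and Online Learning with Partial Monitoring*, Journal of Machine Learning Research, 15, 3247–3295.

[15] Masoudian, S., J. Zimmert and Y. Seldin (2022), *A Best-of-Both-Worlds Algorithm for Bandits with Delayed Feedback*, arXiv:2206.14906.

[16] Perchet, V. (2011), *Approachability of Convex Sets in Games with Partial Monitoring*, Journal of Optimization Theory and Applications, 149, 665–677.

[17] Quanrud, K. and D. Khashabi (2015), *Online Learning with Adversarial Delays*, Advances in Neural Information Processing Systems, 28, 1270–1278.

[18] Rustichini, A. (1999), *Minimizing Regret: The General Case*, Games and Economic Behavior, 29, 224–243.

[19] Ryabchenko, A., I. Attias and D.M. Roy (2026), *A Reduction from Delayed to Immediate Feedback for Online Convex Optimization with Improved Guarantees*, arXiv:2602.02634.

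[20] Spinat, X. (2002), *A Necessary and Sufficient Condition for Approachability*, Mathematics of Operations Research, 27, 31–44.

[21] Weinberger, M.J. and E. Ordentlich (2002), *On Delayed Prediction of Individual Sequences*, IEEE Transactions on Information Theory, 48, 1959–1976.

[22] Zimmert, J. and Y. Seldin (2020), *An Optimal Algorithm for Adversarial Bandits with Arbitrary Delays*, Proceedings of AISTATS; arXiv:1910.06054.

## 6 Appendix

**Proof of Lemma 1.** By Blaschke's selection theorem, the nonempty compact convex subsets of $Q$ form a compact space in the Hausdorff metric. Take sustainable families $\mathcal D_r$ whose levels tend to $\rho(\beta)$. Let $\mathcal D$ consist of all limits, along subsequences, of sets $K_r\in\mathcal D_r$. It is nonempty and has level at most $\rho(\beta)$.

Let $K_r\to K$ along a subsequence, and let $p_r$ sustain $K_r$. We may assume that $p_r\to p$. For any $z\in F$ there are sets $K_r'\in\mathcal D_r$ containing $\delta K_r+\lambda X(p_r,z)$. A limit point of the $K'_r$ belongs to $\mathcal D$, and by continuity of $X$ it contains $\delta K+\lambda X(p,z)$. So $\mathcal D$ is sustainable.

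If $p_a$ sustains $K_a$, then by (1) the action $\sum_a\alpha_ap_a$ sustains $\sum_a\alpha_aK_a$ within the family of all convex combinations of members of $\mathcal D$. Since $f$ is convex, this larger family has the same level. This proves the first assertion.

Suppose now that monitoring is perfect, so that $X(p,\Psi(q))=\{x(p,q)\}$. The union of the members of a sustainable family is a sustainable set. Conversely, if $D$ is sustainable, then so is its convex hull, by averaging the actions. By convexity the defining inclusion then holds for mixed states too. The singletons of the convex hull thus form a sustainable family of level $\sup_Df$. ■

**Proof of Theorem 3(ii).** Dawson's integral is odd, increases on $[-\gamma,\gamma]$, and satisfies $G'+2tG=1$. In particular, $2\gamma G(\gamma)=1$.

*Lower bound.* Let $H$ be an even function with $H'=2\gamma G$ on $[-\gamma,\gamma]$ and $H'(t)=\operatorname{sign}t$ elsewhere. It is convex and 1-Lipschitz. Since $G'(\gamma)=0$, its second derivative is Lipschitz. Moreover,
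$$\tfrac12H''(t)+tH'(t)=\max\{\gamma,|t|\}\ge\gamma .$$
By convexity and Taylor's formula,
$$\begin{aligned}\mathbf EH\big((1+\beta)t+\sqrt\beta\,\xi\big)-H(t)&\ge\mathbf EH(t+\sqrt\beta\,\xi)-H(t)+\beta t\,\mathbf EH'(t+\sqrt\beta\,\xi)\\&\ge\gamma\beta-O(\beta^{3/2}).\end{aligned}$$
The error is uniform in $t$, because $H'$ is constant on each side of $[-\gamma,\gamma]$. Apply this with $t=\sqrt\beta\,W$. The function $w\mapsto H(\sqrt\beta\,w)/\sqrt\beta$ is 1-Lipschitz, so every distance in (4) is at least $\gamma\sqrt\beta-O(\beta)$.

*Upper bound.* Let $Y$ have density $\pi(t)=\gamma e^{t^2-\gamma^2}$ on $[-\gamma,\gamma]$. Its integral is $2\gamma G(\gamma)=1$. Let $\Phi$ be the distribution function of $Y$. That of $(1+\beta)Y+\sqrt\beta\,\xi$ is
$$\Phi_\beta(t)=\mathbf E\,\Phi\Big(\frac{t-\sqrt\beta\,\xi}{1+\beta}\Big).$$
For small $\beta$ we compare the two functions in three regions.

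- If $|t|\ge\gamma+2\sqrt\beta$, they coincide.
- If $|t|\le\gamma-2\sqrt\beta$, Taylor's formula and $\pi'=2t\pi$ give
$$\Phi_\beta(t)-\Phi(t)=\beta\big(\tfrac12\pi'(t)-t\pi(t)\big)+O(\beta^{3/2})=O(\beta^{3/2}).$$
- Within $O(\sqrt\beta)$ of $\pm\gamma$, the function $\Phi$ differs by $O(\beta)$ from a piecewise linear function whose slope jumps by $\pi(\gamma)=\gamma$ in absolute value. So in the remaining region
$$|\Phi_\beta(t)-\Phi(t)|=\frac\gamma2\Big(\sqrt\beta-\big||t|-\gamma\big|\Big)_++O(\beta).$$

Integrating, $\int|\Phi_\beta-\Phi|=\gamma\beta+O(\beta^{3/2})$. Taking $W=Y/\sqrt\beta$ in (4) gives $\rho(\beta)\le\gamma\sqrt\beta+O(\beta)$. ■
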